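# Deciding Which Deterministic Linear Languages Are Deterministic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deterministic linear (DL) grammars of de la Higuera and Oncina are deterministic when a string is consumed from both ends, but their languages need not be deterministic context-free. We characterize those that are by a condition on the loops of the grammar, and show that a one-turn automaton then always suffices. The condition can be tested in polynomial time; more precisely, the problem is NL-complete. For the mirror images of the same grammars it is undecidable.

## 1 Introduction

DL grammars were introduced in [1] as a target class for grammatical inference. Their rules have the form $A\to aBu$ or $A\to\lambda$, and the symbol $a$ selects the rule. Theorem 2(2) of [1] states that every DL language is accepted by a deterministic one-turn pushdown automaton. This cannot hold: $S\to aSa\mid bSb\mid\lambda$ is a DL grammar, and the even palindromes are not deterministic context-free. We therefore ask *which* DL languages are deterministic, and whether this can be read off the grammar. To our knowledge the question has not been considered. The closest results are the following:

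- Determinism of the language of a context-free grammar is undecidable [2]. The LR($k$) property is decidable for each $k$ [3], but concerns the grammar only: $S\to aSa\mid\lambda$ is not LR($k$) and generates a regular language.
- Notions of determinism for linear languages are compared in [4–7]. In [5, 7] palindromes separate deterministic two-head automata, a model that contains DL, from deterministic pushdown automata, so we claim no novelty for the counterexample.
- Context-free languages made of palindromes have a known structure [8]. Our results will decide which of them are deterministic.
- For finite transducers, determinizability is characterized by a condition on loops, Choffrut's twinning property [9], which can be tested in polynomial time [10]. Our criterion is in that spirit.

A left-to-right reader does not know where the middle of a derivation lies. Two obstacles result, reminiscent of the two kinds of LR conflict:

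- It may have to pop for one possible middle while still pushing for a later one.
- It may have to pop for two possible middles at distant places of its stack.

Periodicity can make either obstacle harmless, and we determine exactly when it does. Section 2 fixes notation and gives examples. Section 3 proves the characterization. Section 4 derives the algorithm and the undecidability result for the mirror class, and section 5 concludes. No theorem of [1] is used.

## 2 Definitions

### 2.1 Strings, Languages and Automata

The empty string is $\lambda$, the mirror of $x$ is $x^R$, and $v^\omega=vvv\cdots$. We use the following standard facts [11, 12], where $u,v\neq\lambda$ and $\rho$ is the primitive root of $v$.

- **(S1)** $zv^\omega=v^\omega$ iff $z\in\rho^*$.
- **(S2)** If $wv^\omega=u^\omega$ then $u^{|v|}w=wv^{|u|}$. If every power of $v$ is a suffix of some $u^iw$, then $wv^\omega=u^\omega$. (Comparing suffixes of equal length gives $u^{k|v|}w=wv^{k|u|}$ for all $k$.)
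- **(S3)** If $u^\omega$ and $v^\omega$ share a prefix of length $|uv|$, they are equal (Fine and Wilf).
- **(S4)** The lengths of the strings of a context-free language form an ultimately periodic set. So a context-free subset of $u^*y$, or of the prefixes of $u^\omega$, is regular.

Det is the class of languages accepted, by final state, by deterministic pushdown automata (*dpda*) with $\lambda$-moves. DetLin is the subclass for one-turn *dpda*, whose stack never grows after it has shrunk. Three more classical facts are needed (see [2, 12]).

- **(P1)** Det is closed under left and right quotient by a string.
- **(P2)** If $L\in$ Det and $\#$ is a new symbol, then $\{w\#z: w\in L,\ wz\in L\}$ is context-free. (Simulate the *dpda*, reading $\#$ only in an accepting state.)
- **(P3)** An end marker, and hence bounded lookahead, adds no power to one-turn *dpda*. (The usual elimination of the marker only annotates the stack symbols.)

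### 2.2 Deterministic Linear Grammars

**Definition 1 (DL grammars [1]).** *A grammar $G=\langle\Sigma,V,P,S\rangle$ is* DL *if its rules have the form $A\to aBu$ or $A\to\lambda$, with $a\in\Sigma$ and $u\in\Sigma^*$, and there is at most one rule of the first form for each $A$ and $a$.*

We write $L(A)$ for the language of $A$, and $L=L(S)$. We assume that $G$ is *reduced*: every non-terminal is accessible and generates some string.

For a rule $A\to aBu$ put $A\cdot a=B$ and $\sigma(A,a)=u$. If there is no such rule put $A\cdot a=\bot$ and $\sigma(A,a)=\lambda$, where $\bot$ is a sink with $L(\bot)=\emptyset$. Both maps extend to strings, with
$$\sigma(A,xy)=\sigma(A\cdot x,y)\,\sigma(A,x).$$
If $A\cdot x\ne\bot$, then $x$ is *readable* from $A$, and $A\xrightarrow{*}x\,(A\cdot x)\,\sigma(A,x)$. We abbreviate $\sigma(S,x)$ to $\sigma(x)$. Throughout, $n=|V|$, $M\geqslant1$ bounds all $|\sigma(A,a)|$, and $K=(n^2+1)M$.

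Each $W\in L(A)$ equals $x\sigma(A,x)$ for some $x$ with $A\cdot x\to\lambda$. This *left part* $x$ is unique, because $|x\sigma(A,x)|$ strictly increases as $x$ is extended.

**Definition 2 (Loops).** *A* loop *of $A$ is a pair $(u,v)$ with $A\xrightarrow{*}uAv$ and $v\neq\lambda$. It is a* double loop *of $(A,B)\in V\times V$ if moreover $B\cdot v=B$. We put $L(A,B)=\{w\in L(A):A\cdot w=B\}$.*

**Lemma 1.**

1. *$xw\,\sigma(A,x)\in L(A)$ iff $w\in L(A\cdot x)$.*
2. *If $(u,v)$ is a loop of $A$, every string of $L(A)$ that begins with $u^{k|uv|}$ ends with $v^k$.*

*Proof.* Let $x$ be a prefix of $W\in L(A)$ with $|x\sigma(A,x)|\leqslant|W|$. By the monotonicity just noted, $x$ is a prefix of the left part of $W$, so $W\in xL(A\cdot x)\sigma(A,x)$. This gives the non-trivial direction of 1, and it gives 2 with $x=u^k$. ∎

Each prefix $x$ of the left part of $W\in L(A)$ defines a *cut* $W=xw\,\sigma(A,x)$, with $w\in L(A\cdot x)$. The cut has *position* $|xw|$ and *pair* $(A\cdot x,A\cdot xw)$. As $x$ grows, the position goes down from $|W|$ to the length of the left part, in steps of at most $M$.

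**Lemma 2.** *Among $n^2+1$ cuts of $W$ with distinct positions and with pairs in $V\times V$, there is one whose pair has a double loop.*

*Proof.* Two of them, given by $(x,w)$ and $(xu,w')$, have the same pair $(C,B)$. Then $C\cdot u=C$ and $w=uw'v$ with $v=\sigma(C,u)$. The positions differ, so $v\ne\lambda$, and $B\cdot v=A\cdot xuw'v=B$. ∎

### 2.3 About the Two Notions of Determinism

The following examples, all settled by theorem 1 below, show that small changes matter.

1. $S\to aSb\mid bB\mid\lambda$, $B\to bB\mid\lambda$ generates $\{a^ib^j:i\leqslant j\}$. This language is deterministic, although the middle of a derivation is unknown until the input ends.
2. Replacing $B\to\lambda$ by $B\to cF$, $F\to\lambda$ gives $\{a^ib^i\}\cup\{a^ib^jcb^i:j\geqslant1\}$, which is not deterministic.
3. $S\to cSa\mid dTb$, $T\to aTa\mid bF\mid\lambda$, $F\to\lambda$ generates $\{c^kda^{2i}ba^k\}\cup\{c^kda^iba^iba^k\}$, which is not deterministic.
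4. Replacing $S\to cSa$ by $S\to cSc$ in the last grammar makes the language deterministic.

## 3 Deterministic DL Languages have Constrained Loops and Need Only One Turn

We first state the criterion and prove it necessary. We then deduce finitely many tests from it, and build a one-turn *dpda* from those tests.

**Definition 3 (Loop condition).** *$G$ satisfies the* loop condition *if for every loop $(u,v)$ of a non-terminal $A$ there is an $N$ such that, whenever $w$ begins with $u^N$ and both $w$ and $wz$ are in $L(A)$,*
$$wv^\omega=u^\omega\quad\text{or}\quad zv^\omega=v^\omega .$$

**Proposition 1.** *If $L\in$ Det, then $G$ satisfies the loop condition.*

*Proof.* By lemma 1(1) and (P1), $L(A)\in$ Det. Let $\diamond$ be a new symbol. By (P2), an inverse morphism and a regular intersection, the language
$$H=\{\diamond^i\alpha\#z:\ \alpha,z\in\Sigma^*,\ u^i\alpha\in L(A),\ u^i\alpha z\in L(A)\}$$
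is context-free. By Ogden's lemma [13] there is an $N$ such that every string of $H$ with $N$ marked positions has two factors that can be pumped together, at least one of which contains a marked position.

Let $w=u^N\alpha$ and $wz$ be in $L(A)$, and mark the symbols $\diamond$ of $\diamond^N\alpha\#z$. By the shape of $H$, each pumped factor lies inside $\diamond^N$, $\alpha$ or $z$. One of them is $\diamond^j$ with $j\geqslant1$. There are two cases.

- The other is a non-empty factor of $z$. Then $u^{ji}w\in L(A)$ for all $i$. Lemma 1(2) and (S2) give $wv^\omega=u^\omega$.
- Pumping leaves $z$ unchanged. It then produces strings $w_i$, beginning with arbitrarily high powers of $u$, such that $w_i,w_iz\in L(A)$. For each $k$ and large $i$, both end with $v^k$ by lemma 1(2). So $v^k$ is a suffix of $v^kz$ for all $k$, and (S2) gives $zv^\omega=v^\omega$. ∎

The next notion will tell the automaton when to turn. For each $B\in V$ we fix a shortest string $y_B\in L(B)$.

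**Definition 4 (Thin non-terminals).** *$B\in V\cup\{\bot\}$ is* thin *if $L(B)\subseteq\pi^*y$ for some strings $\pi$ and $y$.*

In that case $L(B)$ is regular by (S4), and for $B\ne\bot$ one can take $y=y_B$.

**Lemma 3.** *If $B$ is thin, so is every $B\cdot x$.*

*Proof.* It is enough to treat $C=B\cdot a$ when $L(C)$ has at least two strings. We have $aL(C)\sigma(B,a)\subseteq\pi^*y$, hence $aL(C)\subseteq\pi^*ay_C$. It follows that $\pi=a\tau$ for some $\tau$, and $L(C)\subseteq(\tau a)^*y_C$. ∎

**Definition 5 (Critical pairs and tests).** *A pair $(A,B)\in V\times V$ is* critical *if $A$ is not thin, $L(A,B)\neq\emptyset$, and $(A,B)$ has a double loop. A critical pair is* periodic *if $B$ is not thin. For each critical pair choose, arbitrarily, one double loop $(u,v)$. The tests for that pair are:*

- **(T1)** *If $B$ is not thin: $wv^\omega=u^\omega$ for all $w\in L(A,B)$.*
- **(T2)** *If $B$ is thin: $y_B\,\sigma(A,w)\,v^\omega=v^\omega$ for all $w\in L(A,B)$.*
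- **(T3)** *If $B$ is not thin: for every derivation $C\xrightarrow{*}xAr$, every loop $(u',v')$ of $C$, and all $w\in L(A,B)$, $w'\in L(A)$,*
$$w\,r\,v'^{\,\omega}=w'v^\omega\ \Longrightarrow\ r\,v'^{\,\omega}=v^\omega .$$

The palindromes fail (T1), with the loop $(a,a)$ and $w=bb$. Example 2 fails (T2) at $(S,B)$. Example 3 fails (T3) at $(T,T)$, with $C=S$, $w=\lambda$ and $r=w'=b$.

**Proposition 2.** *The loop condition implies (T1), (T2) and (T3).*

*Proof.* Let $(A,B)$ be critical with chosen loop $(u,v)$, and let $w\in L(A,B)$.

*(T1) and (T2).* Suppose $wv^\omega\neq u^\omega$. Let $N$ be the constant of $(u,v)$, and put $s=\sigma(A,w)$ and $t=\sigma(B,v)$. For $y\in L(B)$ and $m\geqslant N$, the strings
$$u^Nwv^N\quad\text{and}\quad u^Nwv^m\,y\,t^msv^N$$
are in $L(A)$, and the first is a prefix of the second. The loop condition gives $yt^msv^\omega=v^\omega$. Comparing $m=N$ with $m=N+1$ yields $tsv^\omega=sv^\omega$. Therefore
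$$ysv^\omega=v^\omega\quad\text{for all }y\in L(B).\tag{1}$$
By (S1), $L(B)s\subseteq\rho^*$, where $\rho$ is the primitive root of $v$. So $L(B)\subseteq\rho^*y_B$ and $B$ is thin. This proves (T1).

If $B$ is thin, then $w$ is not a prefix of $u^\omega$, since otherwise $A$ would be reachable from $B$, against lemma 3. So (1) holds, which proves (T2).

*(T3).* Assume its hypotheses, and let $N$ be the constant of $(u',v')$. For a large $k$ put $i=k|u|$ and $m=k|uv|$. By (T1) and (S2), $u^iwv^i=u^mw$. Hence $L(C)$ contains both
$$W=u'^Nx\,u^iwv^i\,r\,v'^N=u'^Nx\,u^m\,w\,r\,v'^N\quad\text{and}\quad W'=u'^Nx\,u^m\,w'v^m\,r\,v'^N .$$
As $k$ is large, $wrv'^N$ is a prefix of $w'v^m$, so $W$ is a prefix of $W'$. The loop condition leaves two cases.

- $W'v'^{\,\omega}=Wv'^{\,\omega}$. Then $w'v^mrv'^{\,\omega}=wrv'^{\,\omega}=w'v^\omega$.
- $Wv'^{\,\omega}=u'^{\,\omega}$. Then the suffix $v^irv'^{\,\omega}$ is purely periodic with period $|u'|$, so it equals $v^\omega$ by (S3).

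In both cases $rv'^{\,\omega}=v^\omega$. ∎

We turn to the converse. In lemmas 4 to 7 we assume that $G$ passes the tests and that $S$ is not thin. Put
$$R(A)=\{W\in L(A):A\cdot W\text{ is not thin}\}.$$

**Lemma 4.** *Every $W\in R(A)$ has a cut $W=xw\,\sigma(A,x)$ with $|\sigma(A,x)|\leqslant n^2M$ such that $w=\lambda$ or the pair of the cut is periodic. Moreover $R(A)$ is regular.*

*Proof.* By lemma 3, no prefix of $W$ leads from $A$ to a thin non-terminal or to $\bot$. If the left part $x$ has $|\sigma(A,x)|\leqslant n^2M$, take its cut. Otherwise there are $n^2+1$ cuts with distinct positions within $n^2M$ of the end of $W$, and lemma 2 applies.

For a periodic pair $(C,D)$, the language $L(C,D)$ is context-free, hence regular by (T1) and (S4). Consider the finitely many regular subsets of $L(A)$ of the form
$$\{x:A\cdot x=C,\ \sigma(A,x)=r\}\;X\;r,\qquad |r|\leqslant n^2M,$$
where $X$ is $L(C)\cap\{\lambda\}$ or $L(C,D)$ with $(C,D)$ periodic. Their union contains $R(A)$. Intersecting it with the regular set $\{W: A\cdot W\text{ is not thin}\}$ gives $R(A)$. ∎

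**Definition 6 (Stops and pending strings).** *A string $p$ is a* stop *if $S\cdot p$ is thin and no proper prefix of $p$ has this property. $\mathrm{Pend}(p)$ is the set of $q$ such that $pq\in L$ and the left part of $pq$ is a proper prefix of $p$.*

For a stop $p$ with $B=S\cdot p$ we thus have
$$p^{-1}L=\mathrm{Pend}(p)\ \cup\ L(B)\sigma(p).\tag{2}$$

**Lemma 5.** *Let $p$ be a stop.*

1. *$q\in\mathrm{Pend}(p)$ iff $p=xwz$ and $\sigma(x)=zq$ for some $x,w,z$ with $w\in R(S\cdot x)$ and $1\leqslant|z|\leqslant M$. In particular $q$ is then a suffix of $\sigma(p)$.*
2. *If $q\in\mathrm{Pend}(p)$, one can also write $p=xwz$ and $\sigma(x)=zq$ with $|z|\leqslant K$, where $w=\lambda$ or $w\in L(S\cdot x,D)$ for a periodic pair $(S\cdot x,D)$.*

*Proof.* 1. Given such a factorization, $pq=xw\sigma(x)\in L$, and its left part is a prefix of $xw$. Conversely, take the first cut of $pq$ whose position is below $|p|$.

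2. Apply lemma 4 to the string $w$ of part 1, and absorb its outer factors into $x$ and $z$. ∎

The next two lemmas remove the two obstacles named in the introduction.

**Lemma 6.** *Let $p$ be a stop, $B=S\cdot p$, and suppose $L(B)\subseteq\pi^*y_B$ is infinite. Let $s=y_B\sigma(p)$, and let $h(q)$ be the length of the longest common prefix of $q$ and $\pi^\omega$. Then $h(q)\leqslant h(s)+K$ for all $q\in\mathrm{Pend}(p)$.*

*Proof.* A string readable from $B$ is a prefix of a string of $L(B)$, so it agrees with $\pi^\omega$ outside its last $|y_B|$ symbols. Arbitrarily long such strings exist. Hence $\pi^\omega$ is the one and only infinite string all of whose prefixes are readable from $B$.

We may assume $h(q)>K$. The string $pq$ has $n^2+1$ cuts with distinct positions between $|p|+h(q)-K$ and $|p|+h(q)$. Their pairs have a first component that is not thin, and a thin second component different from $\bot$. By lemma 2 one of them, say $pq=xw\sigma(x)$, has a critical pair $(A,D)$. Let $(u,v)$ be its chosen loop. Write $xw=pe$, so that $|e|\geqslant h(q)-K$.

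As $B\cdot e=D=D\cdot v$, we have $ev^\omega=\pi^\omega$. By (T2), $e\,y_D\,\sigma(A,w)$ is a prefix of $\pi^\omega$. The string
$$q'=e\,y_D\,\sigma(A,w)\,\sigma(x)=e\,y_D\,\sigma(B,e)\,\sigma(p)$$
lies in $L(B)\sigma(p)\subseteq\pi^*s$. Therefore
$$|s|-h(s)=|q'|-h(q')\leqslant|\sigma(x)|=|q|-|e|\leqslant|s|-|e|,$$
and $h(q)-K\leqslant|e|\leqslant h(s)$. ∎

For each thin $B$ we fix a finite set $Y_B$. If $L(B)$ is finite, $Y_B=L(B)$. Otherwise we choose $j_B$ with $j_B|\pi|>K$ and $\pi^{j_B}y_B\in L(B)$, and $Y_B$ consists of the strings of $L(B)$ no longer than this one. For a stop $p$ put
$$Z(p)=\mathrm{Pend}(p)\cup Y_{S\cdot p}\,\sigma(p).$$

**Lemma 7.** *There is a constant $K_1$ such that, for every stop $p$, two strings of $Z(p)$ with a common prefix of length $K_1$ differ in length by at most $K+K_1$.*

*Proof.* Let $c$ bound the lengths of the strings in the sets $Y_B$, and let $\ell\geqslant1$ bound the lengths of the strings in the chosen loops. Put
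$$K_0=c+M(\ell+K),\qquad K_1=K_0+(n\ell+1)M.$$
Suppose that $q_1,q_2\in Z(p)$ have a common prefix $e$ of length $K_1$, and that $d=|q_2|-|q_1|>K+K_1$.

*The shorter string comes from a periodic pair.* The string $q_2$ is a suffix of $y\sigma(p)$ for some $y$ with $|y|\leqslant c$. As $d>c$, we get $|q_1|<|\sigma(p)|$, so $q_1\in\mathrm{Pend}(p)$. Write $p=xwz$ and $\sigma(x)=zq_1$ as in lemma 5(2), and let $A=S\cdot x$. If $w=\lambda$, then $d\leqslant c+(M+1)K\leqslant K+K_1$. So $w\in L(A,D)$ for a periodic pair $(A,D)$, with chosen loop $(u,v)$, and $wv^\omega=u^\omega$ by (T1). Moreover
$$z\text{ is not a prefix of }v^\omega.\tag{3}$$
Otherwise $wz$ would be a prefix of $u^\omega$, and $A$ would be reachable from the thin $S\cdot p$.

*The longer string contains a long power of $v$.* Write $w=u^mw_0$ with $|w_0|<|u|$. Then $\sigma(p)=\sigma(A,w_0z)\,v^m\sigma(x)$. Since $|q_2|>|\sigma(x)|+K_1$, it follows that
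$$q_2=gv^k\sigma(x)\quad\text{with }|g|\leqslant K_0\text{ and }|gv^k|>K_1 .$$
By lemma 1(1), $w'=wzgv^k$ is in $L(A)$. Also $ze$ is a prefix of both $\sigma(x)$ and $zgv^\omega$.

*An outer loop imitates this power.* Each factorization $x=x'x''$ gives a non-terminal $C=S\cdot x'$ and a prefix $r=\sigma(C,x'')$ of $\sigma(x)$, with $C\xrightarrow{*}x''Ar$. The lengths $|r|$ run from $0$ to $|\sigma(x)|$ in steps of at most $M$. So at least $n\ell+1$ distinct ones lie between $|zg|$ and $|ze|$. Two of the corresponding prefixes, $r$ and $rv'$, have the same $C$ and congruent lengths modulo $|v|$. Then $C$ has a loop $(u',v')$, and $rv'^{\,\omega}=zgv^\omega$.

Consequently $wrv'^{\,\omega}=w'v^\omega$. Test (T3) gives $zgv^\omega=v^\omega$, which contradicts (3). ∎

**Proposition 3.** *If $G$ passes the tests, then $L\in$ DetLin.*

*Proof.* If $S$ is thin, $L$ is regular. Otherwise we describe a *dpda*, using (P3).

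*Pushing.* The machine pushes its input, each symbol together with the current non-terminals, and runs a *dfa* for $R(S)$. If the input ends before a stop has been read, this *dfa* gives the answer. Once a stop $p$ has been read, the machine never pushes again. It must then recognize the language (2), where $B=S\cdot p$.

*Reading the stack.* Popping $p$ from right to left produces $\sigma(p)$ from left to right. When $p=xt$ and $t$ has been popped, the machine knows $S\cdot x$. It also knows for which $z$ with $1\leqslant|z|\leqslant M$ one has $t\in R(S\cdot x)z$, by running *dfa* for the mirrors of all the languages $R(A)z$ on the popped symbols. By lemma 5(1), a bounded buffer then lets it treat $\sigma(p)$ as a one-way *stream*, with bounded lookahead, in which the start of each pending suffix is marked.

*Recognizing $Z(p)$.* If fewer than $K_1$ input symbols remain, they are stored in the finite control, and one scan of the stream decides membership in (2).

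Otherwise let $e$ be the next $K_1$ input symbols, and call *candidates* the strings of $Z(p)$ that begin with $e$. A candidate is recognized by bounded lookahead at its start. The machine discards the stream up to the start of the longest candidate. It discards nothing if that candidate is in $Y_B\sigma(p)$, and it rejects if there is none.

By lemma 7, after boundedly many more stream symbols have been read, the set of candidates is $\Phi t$. Here $t$ is the unread stream, and $\Phi$ is a set of strings of bounded length kept in the control. On an input symbol $a$, the machine takes the next stream symbol $b$ (or $b=\lambda$ if there is none) and replaces $\Phi$ by $a^{-1}(\Phi b)$. Lengths in $\Phi$ do not grow. At the end of the input it accepts if the stream is exhausted and $\lambda\in\Phi$. This completes the construction when $L(B)$ is finite.

*The case where $L(B)$ is infinite.* With the notation of lemma 6, write $s=s_1s_2$ with $|s_1|=h(s)$. Define $\bar\pi$ by $\pi s_1=s_1\bar\pi$, and put $f=\pi^{j_B}s_1$. By lemma 6 no pending string begins with $f$. So the strings of $p^{-1}L$ that begin with $f$ are exactly
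$$f\,\bar\pi^{\,i}s_2\qquad\text{with } i\geqslant0\text{ and }\pi^{j_B+i}y_B\in L(B),\tag{4}$$
and all its other strings are in $Z(p)$.

The machine can notice when it has read $f$. If $f$ is a prefix of $e$, this is seen at once by bounded lookahead. If not, and the remaining input does begin with $f$, then $fs_2=\pi^{j_B}s$ is a candidate. The machine follows the corresponding element of $\Phi$ and counts modulo $|\pi|$, until this candidate ends or is about to leave $\pi^\omega$.

Having read $f$, the machine reads copies of $\bar\pi$ without moving its stack, and then compares the rest of the input with $s_2$. This is deterministic because $s_2$ does not begin with the first symbol of $\bar\pi$. The condition on $i$ in (4) is checked by the finite control, as $L(B)$ is regular. ∎

Propositions 1 to 3 together give the characterization.

**Theorem 1.** *For a reduced* DL *grammar $G$ generating $L$, and any choice of the double loops, the following are equivalent:*

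1. *$L$ is deterministic context-free;*
2. *$G$ satisfies the loop condition;*
3. *$G$ passes (T1), (T2) and (T3);*
4. *$L$ is accepted by a one-turn dpda.*

## 4 Testing DL Grammars

There are at most $n^2$ critical pairs, but each test still ranges over infinitely many strings. We show that algorithm 1 can nevertheless be run efficiently.

**Algorithm 1** Deciding determinism

```
Require: a DL grammar G
Ensure:  the answer is true iff L(G) is deterministic context-free
  if L(G) is empty then return true
  reduce G and compute its thin non-terminals
  for all critical pairs (A,B) do
    choose a double loop (u,v) of (A,B) with |u| minimal
    if B is thin then
      if (T2) fails then return false
    else
      if (T1) fails then return false
      if (T3) fails then return false
    end if
  end for
  return true
```

**Lemma 8.** *Algorithm 1 can be implemented in polynomial time.*

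*Proof.* The intersection of a linear language with the language of a non-deterministic finite automaton (*nfa*) has a linear grammar of polynomial size, whose emptiness is a graph reachability problem. This applies in particular to $L(A,B)$. Below, "small" means of polynomial size.

*Thinness.* The left parts of $L(B)$ are accepted by an $n$-state *dfa*. So we can check whether $L(B)=\{y_B\}$, and otherwise find a second small string $y\in L(B)$. In the latter case $B$ is thin iff $y=ty_B$ for some $t$ and $L(B)\subseteq\pi^*y_B$, where $\pi$ is the primitive root of $t$. The set $\pi^*y_B$ has a small *dfa*.

*Double loops.* Form the graph on $V\times V$ with an edge from $(A',B)$ to $(A,B\cdot o)$ for each rule $A\to aA'o$ and each $B$ with $B\cdot o\neq\bot$. Double loops of $(A,B)$ correspond to closed walks through $(A,B)$ that use an edge with $o\neq\lambda$. A shortest one has at most $2n^2$ edges.

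*(T1).* Let $E=\{w:wv^\omega=u^\omega\}$. It consists of the prefixes of $u^\omega$ whose lengths lie in certain classes modulo $|u|$, which are found using (S3). So $E$ has a small *dfa*, and we test $L(A,B)\subseteq E$.

*(T2).* Let $\rho$ be the primitive root of $v$. By (S1), the test fails iff $L(A,B)$ meets $\{w:y_B\sigma(A,w)\notin\rho^*\}$. This set has a small *nfa*, which follows the rules along $w$ and runs a complete *dfa* for $\rho^*$ backwards on the strings they produce.

*(T3).* We may assume (T1). Then $L(A,B)$ consists of prefixes of $u^\omega$, so it is determined by its set of lengths. Moving all terminals of its linear grammar to the left gives a small unary *nfa* for these lengths. Hence $L(A,B)$ has a small *nfa*.

Suppose $wrv'^{\,\omega}=w'v^\omega$. Then $v'\in(gf)^+$ for some factorization $\rho=fg$, and $v'^{\,\omega}=g\rho^\omega$. As $w\in E$, the conclusion of (T3) is equivalent to $w'\in E$.

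Let $Q$ be the set of strings $rg$ such that $\rho=fg$ and $C\xrightarrow{*}xAr$, for some $x$ and some $C$ having a loop $(u',v')$ with $v'\in(gf)^+$. For all $C,C'$, the set $\{r:\exists x,\ C\xrightarrow{*}xC'r\}$ has a small *nfa*, obtained by following the rules backwards. So the admissible pairs $(C,g)$ can be computed, and $Q$ has a small *nfa*. By (S1), test (T3) fails iff
$$\big(L(A)\setminus E\big)\rho^*\ \cap\ L(A,B)\,Q\,\rho^*\neq\emptyset .$$
The first set has a small linear grammar and the second a small *nfa*. ∎

**Theorem 2.** *Whether a* DL *grammar generates a deterministic context-free language is decidable in polynomial time. The problem is* NL-*complete.*

*Proof.* The first claim follows from theorem 1 and lemma 8. The implementation consists of a fixed number of stages. Each is computable in logarithmic space with reachability queries, including the extraction of shortest paths. Since NL is closed under complement [14, 15], the problem is in NL.

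For hardness, take a directed graph of out-degree at most two, with source $S$ and a target $T$ without outgoing edges. Turn the edges leaving a vertex $X$ into rules $X\to aY$ and $X\to bY'$, and add $T\to aTa\mid bTb\mid\lambda$. If $T$ is unreachable, the language is empty. Otherwise it has the even palindromes as a quotient and is not deterministic. Unreachability is NL-hard. ∎

Every context-free language of palindromes has the form $\bigcup_{a\in\Sigma\cup\{\lambda\}}\{xax^R:x\in R_a\}$ with all $R_a$ regular [8].

**Corollary 1.** *Given automata for the $R_a$, it is decidable whether such a language $L$ is deterministic. If it is, then $L\in$ DetLin.*

*Proof.* Let $\delta$ be the morphism that doubles each symbol. Then $L$ is in Det, or in DetLin, iff $\delta(L)$ is. We have $\delta(L)=\{yy^R:y\in\bigcup_a\delta(R_a)a\}$. A *dfa* for this union gives a DL grammar for $\delta(L)$, with rules $A\to a(A\cdot a)a$, and $A\to\lambda$ for final $A$. ∎

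The *right-deterministic* grammars mentioned in [1] are the mirror images of DL grammars. For learning, the two classes are interchangeable. For our question they are not.

**Theorem 3.** *Given a* DL *grammar for $L$, it is undecidable whether $L^R\in$ Det, and whether $L^R\in$ DetLin.*

*Proof.* We adapt the classical encoding of computations by two context-free conditions [12]. Take a deterministic Turing machine with a one-way infinite tape and initial configuration $c_0$. For a non-halting configuration $d$, let $\mathrm{next}(d)$ be its successor with one blank appended, and put $c_{i+1}=\mathrm{next}(c_i)$. For a list of configurations $X=d_k;\dots;d_0$ with $k\geqslant0$, define the partial function
$$\varphi(X)=\mathrm{next}(d_{k-1});\dots;\mathrm{next}(d_0);c_0 .$$
Since next is a local rewriting, $\varphi$ is computed by a deterministic finite transducer with final outputs.

Let $0$ and $1$ be new symbols. Turn each transition from $A$ to $B$ with input $a$ and output $o$ into a rule $A\to aBo^R$. Turn each final output $o$ into $A\to0Fo^R$, and add $F\to\lambda$. This is a DL grammar for $\{X0\varphi(X)^R\}$. Treating the identity on lists in the same way, we obtain a DL grammar for
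$$L=\{X0X^R\}\cup\{1X0\varphi(X)^R\},\qquad\text{so that}\qquad L^R=\{X0X^R\}\cup\{\varphi(X)0X^R1\}.$$

*Suppose the machine does not halt.* If $L^R\in$ Det, then by (P2) the language
$$\{W:W\in L^R,\ W1\in L^R\}=\{X0X^R:\varphi(X)=X\}$$
is context-free. The fixed points of $\varphi$ are the lists $c_k;\dots;c_0$. Their lengths form an infinite set whose gaps tend to infinity, against (S4).

*Suppose it halts in $c_m$.* Let $J=|c_m;\dots;c_0|+1$. We claim that $X$ and $\varphi(X)$ never have a common suffix of length $J$. Assume they do. The last block of $\varphi(X)$ is $c_0$. If its last blocks are $c_i;\dots;c_0$ with $i\leqslant m$, then these blocks and the separator before them lie in the common suffix. So $k>i$ and $d_i=c_i$, and the preceding block of $\varphi(X)$ is $\mathrm{next}(c_i)$. By induction $\mathrm{next}(c_m)$ is defined, a contradiction.

A *dpda* for $L^R$ therefore pushes its input up to the symbol $0$, and compares the top $J$ stack symbols with the next $J$ input symbols. If they agree, only the first form of string is possible. If not, only the second is possible, apart from finitely many strings. Each form is checked deterministically while popping; in the second, the last block $d_k$ is recognized because the stack is exhausted. Hence $L^R\in$ DetLin. ∎

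## 5 Summary and Open Questions

A DL language is deterministic context-free exactly when its grammar satisfies the loop condition, and this can be checked in polynomial time. The inclusion stated in [1] is replaced by the equality
$$\mathrm{DL}\cap\mathrm{Det}=\mathrm{DL}\cap\mathrm{DetLin}.$$
By theorem 3, no such algorithm exists for a class that effectively contains the right-deterministic grammars, such as the unambiguous linear grammars or the deterministic two-head automata of [5, 7].

We leave the following questions open:

- Can one decide whether a DL language is a finite union of deterministic languages, and compute the least number needed? Examples 2 and 3 need two.
- Can one decide, conversely, whether a given *dpda* accepts a DL language?
- Is determinism decidable for even linear grammars? Corollary 1 covers languages of palindromes, while the proof of theorem 3 uses two sides of a derivation that advance at different speeds.

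## References

1. de la Higuera, C., Oncina, J.: Inferring deterministic linear languages. In: COLT 2002. LNCS 2375, Springer (2002) 185–200
2. Ginsburg, S., Greibach, S.: Deterministic context free languages. Information and Control **9** (1966) 620–648
3. Knuth, D.E.: On the translation of languages from left to right. Information and Control **8** (1965) 607–639
4. Holzer, M., Lange, K.J.: On the complexities of linear LL(1) and LR(1) grammars. In: FCT 1993. LNCS 710, Springer (1993) 299–308
5. Bedregal, B.: Some subclasses of linear languages based on nondeterministic linear automata. arXiv:1611.10276 (2016)
6. Jirásková, G., Klíma, O.: On linear languages recognized by deterministic biautomata. Information and Computation **286** (2022)
7. Nagy, B.: A Myhill-Nerode type characterization of 2detLIN languages. arXiv:2507.15316 (2025)
8. Horváth, S., Karhumäki, J., Kleijn, J.: Results concerning palindromicity. Journal of Information Processing and Cybernetics **23** (1987) 441–451
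9. Choffrut, C.: Une caractérisation des fonctions séquentielles et des fonctions sous-séquentielles en tant que relations rationnelles. Theoretical Computer Science **5** (1977) 325–337
10. Weber, A., Klemm, R.: Economy of description for single-valued transducers. Information and Computation **118** (1995) 327–340
11. Lothaire, M.: Combinatorics on Words. Addison-Wesley (1983)
12. Hopcroft, J.E., Ullman, J.D.: Introduction to Automata Theory, Languages, and Computation. Addison-Wesley (1979)
13. Ogden, W.: A helpful result for proving inherent ambiguity. Mathematical Systems Theory **2** (1968) 191–194
14. Immerman, N.: Nondeterministic space is closed under complementation. SIAM Journal on Computing **17** (1988) 935–938
15. Szelepcsényi, R.: The method of forced enumeration for nondeterministic automata. Acta Informatica **26** (1988) 279–284
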